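# On the Complexity of Group Relaxation for the Spanning Tree and Travelling Salesman Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomory's *group relaxation* is known to be $\mathcal{NP}$-hard for several problems that are themselves $\mathcal{NP}$-hard. We ask whether it can be hard for a standard formulation of an easy problem. We prove that (a) for the undirected cut formulation of the minimum spanning tree problem, the group bound is strongly $\mathcal{NP}$-hard to compute, and $\mathcal{NP}$-hard to approximate within some constant factor; (b) every group problem with positive weights reduces in polynomial time to the group relaxation of a metric spanning tree instance; (c) the same is true of the subtour formulation of the travelling salesman problem, where the improvement over the LP bound is $\mathcal{NP}$-hard to approximate within any constant factor. All instances that we construct have a unique, non-degenerate LP optimum.

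**Keywords:** integer programming; group relaxation; minimum spanning tree; travelling salesman problem

## 1 Introduction

One normally relaxes an *integer linear program* (ILP) in order to obtain a simpler problem. In Gomory's *group relaxation* [13, 14], one solves the LP relaxation, discards the constraints that are not binding, and keeps the integrality conditions.

Dokka, Letchford & Mansoor [7] showed that this relaxation remains $\mathcal{NP}$-hard for knapsack and set packing problems. They contrasted this with the edge formulation of the stable set problem, for which it is solvable in polynomial time [4]. So a hard problem can have either a hard or an easy group relaxation. This suggests a question that does not seem to have been studied: can a textbook formulation of an *easy* problem have a *hard* group relaxation?

We show that this happens for the *minimum spanning tree* (MST) problem. One of our constructions also applies to the *travelling salesman problem* (TSP). Our results are as follows:

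- For the undirected cut formulation of the MST problem, it is strongly $\mathcal{NP}$-hard to decide whether the group bound falls short of the optimum. The bound is also $\mathcal{NP}$-hard to approximate within some constant factor. Both results hold when the LP optimum is unique, non-degenerate and quarter-integral. If it is unique, non-degenerate and half-integral, the bound can be computed in polynomial time.
- Every group problem with positive weights reduces in polynomial time to the group relaxation of a metric MST instance, and to that of a metric TSP instance in the subtour formulation.
- For the metric TSP, the group bound is strongly $\mathcal{NP}$-hard to compute, and its improvement over the LP bound is $\mathcal{NP}$-hard to approximate within any constant factor. This is so even if an optimal tour is supplied.

Section 2 covers earlier work. Sections 3, 4 and 5 deal with the three items in turn, and Section 6 lists some open problems.

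We use the following notation. Given a graph $G=(V,E)$ and a non-empty proper subset $S$ of $V$, the *cut* $\delta(S)$ consists of the edges with exactly one end in $S$. We often name a cut by one of its two sides. We write $x(F)$ for $\sum_{e\in F}x_e$, and $x(S:S')$ for the total value of the edges between disjoint sets $S$ and $S'$. The sum of the absolute values of the entries of a vector or matrix is denoted by $\|\cdot\|_1$. An instance is *metric* if $G$ is complete and the costs obey the triangle inequality. We abbreviate group relaxation to "GR", and let $z_{LP}\le z_{GR}\le z_{OPT}$ denote the LP bound, the group bound and the optimal cost.

## 2 Literature Review

We first discuss GR, and then the two formulations of interest.

### 2.1 Group relaxation

Call an ILP *regular* if its LP relaxation has a unique optimal solution $x^*$, and $x^*$ is non-degenerate. That is, the number of constraints binding at $x^*$, including equations and non-negativity constraints, equals the number of variables. The GR of a regular ILP does not depend on a choice of basis. It consists of the objective, the binding constraints and the integrality conditions.

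If the ILP is in inequality form, then, after shifting and scaling the objective, its GR becomes a *group problem*

$$\gamma=\min\left\{\omega^T(B\xi-b):\ B\xi\ge b,\ \xi\in\mathbb Z^r\right\}.\tag{1}$$

Here $B\in\mathbb Z^{r\times r}$ is non-singular, $b\in\mathbb Z^r$, and the weights $\omega_1,\dots,\omega_r$ are positive integers.

Strong $\mathcal{NP}$-hardness of GR for general ILPs goes back to Letchford [16] and Fischetti & Monaci [9]. The work closest to ours is [7]. Each reduction for GR given there adds variables to a hard instance, in such a way that the GR of the new instance reproduces the old one. That approach relies on the underlying problem being hard.

For many easy problems, GR is easy too. It is trivial for any formulation with an integral LP optimum. For the degree formulation of matching, it is a general matching problem in the sense of Edmonds & Johnson [8].

### 2.2 Cut formulations

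Let $G$ be connected, with positive edge costs $c$. The *cut formulation* of the MST problem is

$$\min\left\{c^Tx:\ x(\delta(S))\ge k\ \ (\emptyset\ne S\subsetneq V),\ x\in\mathbb Z_+^E\right\},\tag{2}$$

with $k=1$. It satisfies $z_{OPT}\le 2z_{LP}$ [12]. Setting $k=2$ and requiring equality for singletons gives the *subtour formulation* of the TSP [5]. In both formulations, each cut is listed only once. Throughout, MST and TSP instances are understood to be formulated in these ways.

For $k=1$, the half-integral extreme points of the LP were characterised, in polar form, by Conforti *et al.* [3]. All extreme points are half-integral if and only if $G$ has no *prism* or *pyramid* minor [2]; see also [10]. We use the pyramid in Section 3. The idea of gluing extreme points together at cut vertices is attributed in [17] to Cunningham and Zhang.

Pritchard [17] constructed extreme points of the subtour polytope with exponentially large denominators. They are defined by singletons, pairs and a chain of sets, and their feasibility follows from the maximality of this laminar family. We borrow both ideas in Section 4. We also borrow the idea of encoding linear systems by equal-flow conditions, which appears in Itai [15]. Our Corollary 1 is in the spirit of the universality theorem of De Loera & Onn [6] for transportation problems.

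## 3 Spanning Trees

In our reductions, we choose the LP solution first and the costs afterwards. Let $x^*$ be a non-degenerate extreme point of the LP relaxation of either formulation. Let $\mathcal S$ be its family of binding cuts, and let $Z=\{e:x^*_e=0\}$. Choose positive weights $y_S$ for $S\in\mathcal S$ and $\rho_e$ for $e\in Z$, put $\rho_e=0$ for $e\notin Z$, and set

$$c_e=\rho_e+\sum_{S\in\mathcal S:\,e\in\delta(S)}y_S.\tag{3}$$

Then, for every $x$,

$$c^Tx-c^Tx^*=\sum_{S\in\mathcal S}y_S\big(x(\delta(S))-k\big)+\sum_{e\in Z}\rho_ex_e.\tag{4}$$

We call (4) the *excess* of $x$. It follows that $x^*$ is the unique LP optimum, so the instance is regular. Moreover, $z_{GR}-z_{LP}$ is the least excess of an integer vector that satisfies the constraints for $\mathcal S$ and is non-negative on $Z$. The edges in the support of $x^*$ may take negative values.

For the rest of this section, $k=1$. We start with a positive result.

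**Proposition 1** *If an MST instance is regular and $2x^*$ is integral, then its GR can be solved in polynomial time.*

**Proof.** By LP duality, (4) holds with non-negative weights. Every support edge lies in a binding cut. Each binding cut contains either one support edge, of value 1, or two, of value $1/2$. Since the support is connected, a cut is determined by its support edges. So we can list the binding cuts and compute $y$ in polynomial time.

Call two edges of value $1/2$ *related* if they lie in a common binding cut. The symmetric difference of two distinct cuts is a cut, so these edges fall into classes of pairwise related edges. The matrix of binding cuts versus support edges is non-singular and block diagonal, and a class of size $\ell$ gives a block with $\binom{\ell}{2}$ rows and $\ell$ columns. Hence $\ell=3$.

The symmetric difference of the three cuts of a class contains no support edge, and is therefore empty. Thus, for integral $x$, the values of these cuts have an even sum, and one of them has a slack of at least 1. It follows that $z_{GR}-z_{LP}$ is at least the sum, over all classes, of the smallest of the three weights.

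To attain this bound, give the value 1 to the edges with $x^*_e=1$ and, in each class, to the two support edges of the lightest cut. Give all other edges the value 0. □

We now turn to quarter-integral points. The *pyramid* has the seven vertices $o,v_1,v_2,v_3,w_1,w_2,w_3$. Its edges form three *legs* $o\,v_i\,w_i$ and a triangle on $W=\{w_1,w_2,w_3\}$. Set $x^*_e=1/2$ on the six leg edges and $x^*_e=1/4$ on the triangle. The nine cuts

$$\{v_i\},\quad\{w_i\},\quad\{v_i,w_i\}\qquad(i=1,2,3)\tag{5}$$

have value 1. These nine equations determine $x^*$: they fix the leg edges, and the sum of the two triangle edges at each $w_i$.

Every other cut has value at least $3/2$. Indeed, it contains either at least three leg edges, or exactly two from different legs together with two triangle edges.

Given a positive integer $K$ and a *penalty function* $\varphi:\{0,1\}\to\{0,\dots,K\}$, we weight the cuts (5) as follows:

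| | $\{v_i\}$ | $\{w_i\}$ | $\{v_i,w_i\}$ |
|---|---|---|---|
| $i=1$ | $K+\varphi(0)$ | $K+\varphi(1)$ | $K+\varphi(1)$ |
| $i=2,3$ | $K$ | $2K$ | $2K$ |

Call a pair of vertices *odd* if it is not an edge of the pyramid and has exactly one end in $W$. The next lemma shows that, in the GR, a pyramid acts as a parity check.

**Lemma 1** *Fix integer values $x_e$ on the non-edges of the pyramid, and let $\pi\in\{0,1\}$ be the parity of their sum over the odd pairs. Choose integer values on the nine edges so that each cut (5), taken in the complete graph, has value at least 1. The minimum total weighted slack is $3K+\varphi(\pi)$.*

**Proof.** Let $\sigma_i,\sigma_i',\sigma_i''$ be the slacks of the three cuts of leg $i$, in the order (5). Let $d_i=x(\delta(w_i))-x_{v_iw_i}$. Counting edges gives

$$\sigma_i'+\sigma_i''-\sigma_i=2d_i-1,\qquad d_1+d_2+d_3\equiv\pi\pmod 2.$$

By the first equation, each leg contributes at least $K$. If $d_2\ne0$, $d_3\neq0$ or $d_1\notin\{0,1\}$, then the leg concerned contributes at least $2K$, and the total is at least $4K\ge3K+\varphi(\pi)$. Otherwise $d=(\pi,0,0)$, and leg 1 contributes at least $K+\varphi(\pi)$. This proves the lower bound.

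To attain it, let $d=(\pi,0,0)$ and set $x_{v_iw_i}=1$ for all $i$. Choose $x_{ov_i}$ so that $x(\delta(v_i))=2-d_i$, and choose the triangle values so that $x(\delta(w_i))=1+d_i$. The last step prescribes the three pairwise sums of the triangle values. These sums have an even total, so the solution is integral. We then have $(\sigma_i,\sigma_i',\sigma_i'')=(1-d_i,d_i,0)$, as required. □

**Example 1:** Take $K=2$, $\varphi(0)=2$ and $\varphi(1)=0$, and add the odd pair $v_1w_2$ as an edge with $\rho_e=1$. By (3), each leg edge costs 6, while $w_1w_2$, $w_1w_3$, $w_2w_3$ and $v_1w_2$ cost 12, 12, 16 and 15. We have $z_{LP}=28$, $z_{GR}=35$ and $z_{OPT}=36$. An optimal GR solution takes the value $-1$ on $ov_1$ and $w_2w_3$, the value 0 on $w_1w_2$, and the value 1 elsewhere. □

Next, we combine pyramids to encode the following problem.

**The Parity Problem:** *Given a finite set $U$, three-element subsets $A_1,\dots,A_\ell$, a positive integer $\Phi$ and functions $\varphi_a:\{0,1\}\to\{0,\dots,\Phi\}$ for $a\in U$, find $J\subseteq\{1,\dots,\ell\}$ that minimises*

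$$\psi(J)=4|J|+\sum_{a\in U}\varphi_a\big(|\{j\in J:a\in A_j\}|\bmod 2\big).$$

**Lemma 2** *From an instance of the Parity Problem, one can construct in polynomial time a regular MST instance with*

$$z_{OPT}-z_{GR}=\psi(\emptyset)-\min_J\psi(J).$$

*In this instance, $4x^*$ is integral, the $|V|-1$ cheapest edges form a spanning tree, the costs lie in $\{1,\dots,72\Phi+1\}$, and $z_{OPT}\le72\Phi(|U|+3\ell)$.*

**Proof.** Let $K=3\Phi$. Call $v_1$ the *root* of a pyramid and $w_2$ its *terminal*. We use $p=|U|+3\ell$ pyramids:

- for each $a\in U$, a pyramid $P_a$ with penalty function $\varphi_a$;
- for each $j$, pyramids $P_{j1},P_{j2},P_{j3}$ with $\varphi(0)=0$ and $\varphi(1)=K$.

Identify the roots of all the $P_a$ and all the $P_{j1}$. Identify the root of $P_{j2}$ with the vertex $o$ of $P_{j1}$, and the root of $P_{j3}$ with the vertex $w_1$ of $P_{j1}$. The result is a connected graph $H$ whose blocks are the pyramids.

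To obtain $G$, add four *links* for each $A_j=\{a_1,a_2,a_3\}$. For $i=1,2,3$, the link $e_{ji}$ joins the terminals of $P_{ji}$ and $P_{a_i}$. The link $e_{j0}$ joins the terminals of $P_{j2}$ and $P_{j3}$. Let $x^*$ be as above on each pyramid, and zero on the links.

Given a pyramid $P$, we *project* each vertex of $G$ to the vertex of $P$ that is nearest to it in $H$. By taking preimages, each cut of $P$ lifts to a cut of $G$ of the same $x^*$-value. A cut of $G$ that splits two or more pyramids has value at least 2, and a cut that splits exactly one is a lifted cut. So $x^*$ is feasible, and its binding cuts are the $9p$ lifts of the cuts (5). They determine the $9p$ support values. Hence $x^*$ is a non-degenerate extreme point. We define the costs by (3), using the weights in the table and $\rho_e=1$ for each link.

Now fix the values of the links in the GR. An edge of one pyramid lies in no lifted cut of another, so the GR decomposes into one problem per pyramid. In the problem for $P$, the value of a link is added to the pair onto which it projects. If that pair is an edge of $P$, the value can be absorbed by the free variable of that edge. By Lemma 1, the least excess is

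$$3Kp+\sum_{\text{links }e}x_e+\sum_P\varphi_P(\pi_P),\tag{6}$$

where $\varphi_P$ is the penalty function of $P$, and $\pi_P$ is the parity of the total value of the links that project to odd pairs of $P$.

Each link projects to the odd pair $v_1w_2$ in the two pyramids whose terminals it joins. The only other projections with distinct ends occur in $P_{j1}$. There, $e_{j2}$ and $e_{j3}$ project to the edges $ov_1$ and $v_1w_1$, whereas $e_{j0}$ projects to the odd pair $ow_1$. Writing $x_{ji}$ for the value of $e_{ji}$, we obtain

$$\pi_{P_{ji}}\equiv x_{j0}+x_{ji}\pmod 2\qquad(i=1,2,3).$$

When minimising (6), we may assume that all links take the value 0 or 1. Suppose that the four links of some $A_j$ are not all equal. Setting them to zero saves a penalty of at least $K$, and increases the penalties of the $P_a$ by at most $3\Phi=K$ in total. So we may assume that they are equal. It follows that

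$$z_{GR}-z_{LP}=3Kp+\min_J\psi(J).$$

Finally, the $6p$ leg edges form a spanning tree, and each costs at most $4K$. Every other edge costs at least $6K$. This tree is therefore optimal, and it costs at most $24Kp$. Its only non-zero slacks are equal to 1 and occur on the lifts of the cuts $\{v_i\}$, so its excess is $3Kp+\psi(\emptyset)$. An edge of $G$ lies in at most four binding cuts from each of at most three pyramids, so no cost exceeds $24K+1$. □

We can now answer the question posed in the introduction. We use the $\mathcal{NP}$-complete problem *exact cover by 3-sets* (X3C), which asks whether a set of $3q$ elements can be partitioned into $q$ triples from a given list [11].

**Theorem 1** *Consider regular MST instances, formulated as in (2), for which $4x^*$ is integral and the $|V|-1$ cheapest edges form a spanning tree.*

1. *It is strongly $\mathcal{NP}$-hard to decide whether $z_{GR}<z_{OPT}$.*
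2. *There are constants $\epsilon>0$ and $C$ such that it is $\mathcal{NP}$-hard to estimate $z_{GR}$ with relative error at most $\epsilon$, even when all costs lie in $\{1,\dots,C\}$.*

**Proof.** For the first claim, take an X3C instance. Build a rooted binary tree whose leaves are the $3q$ elements, and whose $3q-1$ inner nodes are new elements. For each inner node, add the triple consisting of that node and its two children. Let $\Phi=16q-3$. Give the root the penalties $(\varphi(0),\varphi(1))=(\Phi,0)$, and give every other element the penalties $(0,\Phi)$.

We have $\psi(\emptyset)=\Phi$. Also, $\psi(J)<\Phi$ if and only if $|J|\le4q-1$ and the root is the one and only element covered an odd number of times. Working down from the root, the parity conditions force all $3q-1$ new triples into $J$. The remaining triples, of which there are at most $q$, must then cover each original element an odd number of times. This happens precisely when they form an exact cover. Since $\Phi$ is polynomially bounded, the claim follows from Lemma 2.

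For the second claim, we use the following consequence of Berman & Karpinski [1]. There is a constant $\eta>0$ such that it is $\mathcal{NP}$-hard to estimate the maximum cut size $\kappa$ of a cubic graph on $\nu$ vertices with additive error at most $\eta\nu$.

Let $U$ be the edge set of such a graph, and let $A_j$ consist of the three edges at vertex $j$. Let $\Phi=\lceil8/\eta\rceil$, and give every element the penalties $(\Phi,0)$. Then $\psi(\emptyset)-\psi(J)=\Phi|\delta(J)|-4|J|$. By Lemma 2,

$$\kappa-\frac{\eta\nu}{2}\ \le\ \frac{z_{OPT}-z_{GR}}{\Phi}\ \le\ \kappa,\qquad z_{GR}\le z_{OPT}\le324\,\Phi\nu.$$

Since $z_{OPT}$ is known, an estimate of $z_{GR}$ with relative error at most $\epsilon=\eta/648$ yields an estimate of $\kappa$ with additive error at most $\eta\nu$. We can take $C=72\Phi+1$. □

## 4 Encoding an Arbitrary Group Problem

The construction above uses only parity conditions. It also relies on cut vertices, which cannot occur in the support of a point of the subtour polytope. In this section, we give a different construction that works for both formulations.

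Consider a group problem (1), let $B_i$ be the $i$th row of $B$, and define

$$\Gamma=\sum_{i=1}^r\omega_i\|B_i\|_1.$$

Note that $\gamma\le\Gamma$. To see this, solve the equations $B_i\xi=b_i+\|B_i\|_1/2$ and round $\xi$ to a nearest integer vector.

**Theorem 2** *Suppose we are given a group problem (1), a positive integer $\omega_0$ and $k\in\{1,2\}$. In time polynomial in the input size, $\|B\|_1$ and $\Gamma/\omega_0$, one can construct an integer $Y$ and a regular metric instance of the MST problem (if $k=1$) or the TSP (if $k=2$), such that*

$$z_{GR}-z_{LP}=2\gamma+4\omega_0+(2-k)Y.\tag{7}$$

*The costs are positive integers, bounded by a polynomial in $\Gamma$ and $\omega_0$. If $k=2$, the construction also provides an optimal tour.*

The proof needs three lemmas. The first gives a sufficient condition for non-degeneracy.

Let $\mathcal T$ be a tree whose leaves are the elements of $V$, where $|V|\ge3$, and whose other nodes have degree 3. Each edge of $\mathcal T$ splits the leaves in two, and so defines a *tree cut*. An edge that is not incident to a leaf is called *inner*. It defines a partition $(V_1,V_2;V_3,V_4)$ of $V$, given by the two branches at each of its ends.

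Suppose that all tree cuts have $x$-value $k$. Then any two of the three branches at a node are joined by edges of total value $k/2$. Applying this at both ends of an inner edge gives

$$x(V_1:V_3)=x(V_2:V_4),\qquad x(V_1:V_4)=x(V_2:V_3).\tag{8}$$

**Lemma 3** *Let $x\ge0$ give every tree cut the value $k$. If both quantities in (8) are positive for every inner edge, then all other cuts have value greater than $k$.*

**Proof.** We use induction on $|V|$. If $|V|=3$, there are no other cuts. Otherwise, let $a$ and $a'$ be leaves with a common neighbour. Contracting them into one vertex preserves the hypotheses, so the claim holds for all cuts that do not separate them.

It remains to consider a cut with sides $S=X\cup\{a\}$ and $X'\cup\{a'\}$, where $X$ and $X'$ are non-empty. Since $x_{aa'}=x(a':X\cup X')=x(a:X\cup X')=k/2$, we have

$$x(\delta(S))=x(\delta(X'))+2x(a':X)=x(\delta(X))+2x(a:X').$$

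Suppose that $x(\delta(S))\le k$. By induction, $X$ and $X'$ both define tree cuts, and $x(a':X)=0$. Three disjoint branches of $\mathcal T$ that together contain all leaves must meet at one node. Hence $(\{a\},\{a'\};X,X')$ is the partition of an inner edge. This contradicts $x(a':X)=0$. □

Next, we make the group problem homogeneous. Let $u=(\alpha,\beta,\xi)$ be a vector of $r+2$ variables, and define

$$F_0(u)=\beta-2\alpha,\qquad F_i(u)=B_i\xi+b_i\alpha\quad(i=1,\dots,r).$$

The common zeros of these forms are the multiples of $\bar u=(1,2,-B^{-1}b)$. Adding an integer combination of columns of $B$ to $b$ does not change $\gamma$. So we may assume that $j-1<\bar u_j\le j$ for all $j$. In particular, $|b_i|\le(r+2)\|B_i\|_1$.

Write $F_i=R_i-L_i$, where the forms $R_i$ and $L_i$ have non-negative integer coefficients. By adding the same multiple of $\alpha$ to $L_i$ and $R_i$, we can ensure that

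$$0<\bar u_1<\dots<\bar u_{r+2}<L_0(\bar u)<\dots<L_r(\bar u).\tag{9}$$

Let $N$ be the least integer such that $N>\sum_iL_i(\bar u)$ and $N\omega_0\ge\Gamma$. If the multiples of $\alpha$ are chosen as small as possible, then $N$ and all coefficients are bounded by a polynomial in $\|B\|_1$ and $\Gamma/\omega_0$.

We now build an acyclic network. It has a source $s$, a sink $t$ and a sequence of *gates* $1,\dots,m$, where gate $i$ is a pair of nodes $\{p_i,q_i\}$. The first $m-1$ gates are divided into consecutive *stages*, in the following order:

- For $j=1,\dots,r+2$, a stage of *copy gates*. It has one gate for each occurrence of $u_j$ in the forms $L_0,R_0,\dots,L_r,R_r$ and $N\beta$, where a coefficient $d$ counts as $d$ occurrences. Each variable occurs at least once.
- For $i=0,\dots,r$, a stage of two gates, labelled $L_i$ and $R_i$.
- A stage consisting of gate $m-1$ alone, labelled $N\beta$.

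The arcs are:

(a) the arcs of the path $s,q_1,q_2,\dots,q_{m-1},t$;

(b) for every stage but the last, an arc from its final $q$-node to $q_m$;

(c) for each copy gate $i$, the arc $(s,p_i)$, and an arc from $p_i$ to the $p$-node of the gate labelled by the form containing that occurrence;

(d) an arc to $t$ from the $p$-node of each gate labelled $L_i$ or $R_i$;

(e) the arcs $(p_{m-1},p_m)$, $(p_m,t)$, $(q_m,t)$ and $(s,t)$.

If there are $D$ copy gates, then $m=D+2r+4$, and the number of arcs is

$$m+(2r+3)+2D+(2r+2)+4=3m+1.$$

By a *flow*, we mean an $s$–$t$ flow of value $k$ in which negative values are allowed. The *load* $\lambda_i$ of gate $i$ is the total flow entering $p_i$ and $q_i$. A flow is *$g$-balanced* if every gate has load $g$, except possibly those labelled $R_0,\dots,R_r$.

**Lemma 4** *The $g$-balanced flows correspond one-to-one to the vectors $u$ with $2N\beta-\alpha=g$. In this correspondence, the arcs (c) of a copy gate for $u_j$ carry $u_j$, and the gate labelled $R_i$ has load $g+F_i(u)$. For integral $g$, the flow is integral if and only if $u$ is.*

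**Proof.** In any flow, all $q$-nodes of a stage carry the same amount. In a $g$-balanced flow, all $p$-nodes of the $j$th stage of copy gates therefore carry a common amount, which we take as $u_j$. The $p$-node of a labelled gate then carries the value of its form at $u$.

Let $\theta_1,\dots,\theta_{2r+4}$ be the sequence

$$u_1,\dots,u_{r+2},\ L_0(u),\dots,L_r(u),\ N\beta.$$

The $q$-nodes of stage $h$ must carry $g-\theta_h$. So the gate labelled $R_i$ has load $g-L_i(u)+R_i(u)$, and the arc (b) leaving stage $h$ carries $\theta_{h+1}-\theta_h$. Thus $q_m$ receives $N\beta-\alpha$ in total, and $\lambda_m=2N\beta-\alpha$. The remaining arcs are determined by conservation and the flow value. In particular, $(s,t)$ carries

$$k-(g-\alpha)-N\beta-\sum_{i=0}^r\big(L_i(u)+R_i(u)\big).\tag{10}$$

Conversely, these formulae define a $g$-balanced flow whenever $2N\beta-\alpha=g$. All of them have integer coefficients. □

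Let $G$ be the complete graph on the $2m+2$ nodes of the network. Call $p_i$ and $q_i$ *mates*, and let $s$ be its own mate. We represent each arc by the edge that joins its head to the *mate* of its tail. Every arc runs forward in the order $s$, gate $1,\dots,$ gate $m$, $t$, so these edges are distinct. Together with the $m$ edges $p_iq_i$, they form a set $E^*$ of $4m+1$ edges.

Let $S_i$ consist of $s$ and the nodes of the first $i$ gates. Let $\mathcal S_0$ consist of all singletons and the sets $S_1,\dots,S_{m-1}$. Let $\mathcal S$ consist of $\mathcal S_0$ and the $m$ gates, so that $|\mathcal S|=4m+1$.

**Lemma 5** *The vectors $x$ that vanish outside $E^*$ and give every cut in $\mathcal S_0$ the value $k$ correspond one-to-one to flows, with*

$$x_{p_iq_i}=k-\lambda_i,\qquad x(\delta(\{p_i,q_i\}))=2\lambda_i.$$

*Moreover, the LP relaxation has a non-degenerate extreme point $x^*$ with support $E^*$ and binding cuts $\mathcal S$.*

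**Proof.** Let $x$ vanish outside $E^*$, and transfer its values to the arcs. Let $\Delta(v)=\mathrm{out}(v)-\mathrm{in}(v)$ be the net outflow at $v$. We have

$$x(\delta(p_i))=x_{p_iq_i}+\mathrm{in}(p_i)+\mathrm{out}(q_i),$$

and symmetrically for $q_i$. Hence

$$x(\delta(p_i))-x(\delta(q_i))=\Delta(q_i)-\Delta(p_i),\qquad x(\delta(S_i))-x(\delta(S_{i-1}))=\Delta(q_i)+\Delta(p_i).$$

Note also that $\delta(S_0)=\delta(s)$ and $\delta(S_m)=\delta(t)$. So all cuts in $\mathcal S_0$ have value $k$ if and only if the arc values form a flow and $x_{p_iq_i}=k-\lambda_i$ for all $i$. The cut of a gate consists of the edges that represent its entering and leaving arcs. This proves the first claim.

All cuts in $\mathcal S$ have value $k$ precisely when the flow is $(k/2)$-balanced and $F_i(u)=0$ for all $i$. By Lemma 4, this system has a unique solution $x^*$, given by

$$u=\tau\bar u,\qquad \tau=\frac{k}{2(4N-1)}.$$

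We check that $x^*$ is positive on $E^*$. By (9) and the choice of $N$, the $\theta_h$ are positive and strictly increasing, and the last of them is $2N\tau<k/2$. So every arc other than $(s,t)$ has positive flow. The quantity (10) equals $2\tau\big(N-\sum_iL_i(\bar u)\big)$, which is positive too. Finally, $x^*_{p_iq_i}=k/2$.

The members of $\mathcal S$ are the tree cuts of the following tree. Take a path from $s$ to $t$ with $m$ interior nodes, and attach to the $i$th of them a new node adjacent to the leaves $p_i$ and $q_i$. There are two kinds of inner edge.

For the edge that separates gate $i$ from the rest, the quantities (8) are the flows through $p_i$ and $q_i$. Both are positive.

For the edge between gates $i$ and $i+1$, take $V_1=S_{i-1}$, let $V_2$ and $V_3$ be the two gates, and take $V_4=V\setminus S_{i+1}$. The arc $(s,t)$ shows that $x^*(V_1:V_4)>0$. If gate $i+1$ is a copy gate, its arc from $s$ shows that $x^*(V_1:V_3)>0$. Otherwise, gate $i$ is either the last copy gate, which has an arc to $q_m\in V_4$, or a labelled gate, which has an arc to $t$. In both cases, $x^*(V_2:V_4)>0$.

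By Lemma 3, $x^*$ is feasible and has no further binding cuts. Since $|\mathcal S|=|E^*|$, it is a non-degenerate extreme point. □

**Proof of Theorem 2.** Let $M=2\omega_0+\Gamma+1$. Give the gate labelled $R_i$ the weight $\omega_i$, for $i=0,\dots,r$, and give every other gate the weight $M$. Let $Y$ be the total weight of the gates, and let

$$M'=(2-k)Y+2M.$$

Set $y_S=M'$ for $S\in\mathcal S_0$ and $\rho_e=M'$ for $e\notin E^*$. The costs (3) then define a regular instance, and they satisfy the stated bound.

To see that the instance is metric, consider $c_{av}+c_{va'}-c_{aa'}$ for distinct vertices $a,v,a'$. Every cut contributes a non-negative amount, and the cut $\{v\}$ contributes $2M'$. The $\rho$ terms contribute at least $-M'$.

Now let $x$ be feasible for the GR. If $x$ does not correspond to a flow, its excess is at least $M'$. If it does, the gate constraints read $2\lambda_i\ge k$. By integrality, they are equivalent to $\lambda_i\ge1$. The excess is then

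$$(2-k)Y+2\sum_{i=1}^m y_{\{p_i,q_i\}}(\lambda_i-1),$$

which is again at least $M'$ unless the flow is 1-balanced.

By Lemma 4, the feasible 1-balanced flows correspond to the integer vectors $u$ with $\alpha=2N\beta-1$ and $F_i(u)\ge0$ for all $i$. Their excess is

$$(2-k)Y+2\sum_{i=0}^r\omega_iF_i(u).\tag{11}$$

Here $F_0(u)=2-(4N-1)\beta$, so $\beta\le0$. If $\beta\le-1$, the sum in (11) is at least $2\omega_0+N\omega_0\ge2\omega_0+\gamma$. If $\beta=0$, then $\alpha=-1$, $F_0(u)=2$ and $F_i(u)=B_i\xi-b_i$ for $i\ge1$. In that case, the least value of the sum is exactly $2\omega_0+\gamma$. This is smaller than $M$, and (7) follows.

Finally, let $k=2$ and consider the tour

$$s,\ q_1,\ p_1,\ q_2,\ p_2,\ \dots,\ q_m,\ p_m,\ t,\ s.$$

It crosses every cut in $\mathcal S$ twice, and its only edge outside $E^*$ is $p_{m-1}q_m$. So its excess is $M'$. A cheaper tour would correspond to a 1-balanced flow. In that flow, $\alpha$ and $\beta$ would be values of edges, and so lie in $\{0,1\}$. This is impossible, since $\alpha=2N\beta-1$ and $N\ge2$. □

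The dependence of the running time on the magnitudes of the data can be removed.

**Corollary 1** *Given any group problem (1), one can construct in polynomial time a regular metric MST instance and a number $\zeta$ such that $z_{GR}=\zeta+2\gamma$. The same holds for the TSP.*

**Proof.** Suppose that the entries of $B$ are less than $2^{h+1}$ in absolute value. Replace each $\xi_j$ with variables $\xi_{j0},\dots,\xi_{jh}$, and add the constraints $\xi_{ji}-2\xi_{j,i-1}\ge0$ for $i=1,\dots,h$, each with weight $\Gamma+1$. In the original constraints, expand the coefficients in binary and replace $2^i\xi_j$ with $\xi_{ji}$.

The new matrix is square and non-singular, with entries of absolute value at most 2. Since $\gamma\le\Gamma$, the added constraints are tight in every optimal solution, so $\gamma$ is unchanged. Now apply Theorem 2 to the new problem, with $\omega_0$ equal to its own value of $\Gamma$. □

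## 5 The Travelling Salesman Problem

For $k=2$, the last term in (7) vanishes. The improvement that GR makes over the subtour bound therefore inherits the inapproximability of the group problem.

**Theorem 3** *For regular metric TSP instances in the subtour formulation, computing $z_{GR}$ is strongly $\mathcal{NP}$-hard. So is approximating $z_{GR}-z_{LP}$ within any fixed factor. Both statements hold even if an optimal tour is part of the input.*

**Proof.** Fix a positive integer $C$. Take an X3C instance with $3q$ elements and triples $A_1,\dots,A_\ell$, and let $Q=C(q+2)$. Form a group problem with a variable $\xi_j$ for each triple, a variable $\xi'_a$ for each element, and the constraints

$$\xi_j\ge0\quad(\text{weight }1),\qquad \sum_{j:\,a\in A_j}\xi_j-Q\xi'_a\ge1\quad(\text{weight }Q).$$

The matrix is triangular and non-singular.

If an exact cover exists, then $\gamma\le q$. Conversely, consider a solution of cost less than $Q$. The constraints of weight $Q$ are tight, and $\sum_j\xi_j<Q$. So each sum $\sum_{j:\,a\in A_j}\xi_j$ lies in $\{0,\dots,Q-1\}$ and is congruent to 1 modulo $Q$. Hence $\xi$ describes an exact cover.

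Apply Theorem 2 with $k=2$ and $\omega_0=1$. This takes polynomial time, and yields polynomially bounded costs and an optimal tour. If there is an exact cover, then $0<z_{GR}-z_{LP}\le2q+4$. If not, then $z_{GR}-z_{LP}\ge2Q+4>C(2q+4)$. Since $z_{LP}$ can be computed in polynomial time, both claims follow. □

Taking $k=1$ in the same reduction shows that computing $z_{GR}$ is strongly $\mathcal{NP}$-hard for regular metric MST instances as well.

## 6 Final Remark

For the MST problem, we have $z_{LP}\le z_{GR}\le z_{OPT}\le2z_{LP}$, and both $z_{LP}$ and $z_{OPT}$ can be computed in polynomial time. So the group bound can be approximated within a factor of 2, whereas Theorem 1 rules out only a factor close to 1. We do not know the true threshold.

For the TSP, our extreme points have large denominators. It would be interesting to know whether GR is already hard at half-integral extreme points of the subtour polytope. Our reductions also leave both problems open on planar graphs.
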